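# Do sub-Gaussian guarantees survive heavy-tailed noise?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Gu and Zhou showed that heavy-tailed noise slows deep ReLU regression by a power of the sample size, even with the best Huber loss, and asked whether some network estimator avoids this. We answer the corresponding question for all regression estimators. Take any estimator and any metric, and suppose that the responses have a bounded moment of order $p>2$. We prove that the responses can be cleaned so that the estimator's error distribution is bounded, up to constants, by its worst error distribution under sub-Gaussian noise vectors. No logarithmic factor and no extra data are needed. One cleaning map serves all regression functions and all confidence levels, and it tolerates corrupted responses. The theorem extends to every integrable tail envelope, with the Gaussian cumulant function replaced by an averaged Huber function, and a lower bound shows that this function is the correct one. As consequences, we obtain an adaptive ReLU network estimator with the minimax exponent for every $p\ge2$, and the exact order of the heavy-tailed minimax risk for a mean vector in every norm.

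**Keywords:** Heavy tails, Sub-Gaussian estimation, Metric losses, ReLU networks, Posterior sampling.

## 1 Introduction

In nonparametric regression one observes $n$ independent copies of a pair $(X,Y)$ with $Y=f_0(X)+\varepsilon$ and $\mathbb E[\varepsilon|X]=0$. The aim is to learn $f_0$ or some feature of it. Most finite-sample theory takes the noise to be sub-Gaussian. For example, least squares over deep ReLU networks then estimates a hierarchical composition of smooth functions at the rate $n^{-\gamma^*/(2\gamma^*+1)}$, up to logarithms, where $\gamma^*$ is the intrinsic smoothness (Schmidt-Hieber, 2020; Kohler and Langer, 2021).

Fan, Gu and Zhou (2024) found that this guarantee breaks down when $\varepsilon$ has only $p\ge2$ bounded conditional moments. The exponent becomes $\gamma^*\nu/(2\gamma^*+\nu)$, where $\nu=\nu^\dagger=1-1/p$ for least squares and $\nu=\nu^*=1-1/(2p-1)$ for adaptive Huber regression. They proved both exponents sharp for approximate minimizers, and left open whether another network estimator does better. The same issue arises for every method and every way of measuring error, so we ask:

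> *Given an arbitrary estimator and an arbitrary metric, can its guarantee under sub-Gaussian noise be kept, with no loss of order, when the noise is heavy-tailed?*

### 1.1 Related Works

**Empirical risk minimization under heavy tails.** Han and Wellner (2019) and Kuchibhotla and Patra (2022) identified tail-dependent terms in the rates of least squares. Ding, Li and Xue (2025) extended the analysis of deep Huber regression to infinite variance and to all large Huber parameters. Their bound retains the polynomial loss described above.

**Procedures based on robust comparisons.** For squared error, Gaussian-type rates can be recovered by comparing pairs of functions (Birgé, 2006; Audibert and Catoni, 2011; Lugosi and Mendelson, 2020). Li and Neykov (2026) determine the minimax $L_2$ rate over star-shaped classes under finite variance and contamination. These works already indicate that the Gaussian $L_2$ exponent is attainable in principle. Their arguments use the geometry of the $L_2$ or Hellinger distance.

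The closest result beyond that geometry is due to Bartl and Mendelson (2025). They estimate a family of means uniformly, with error given by a Gaussian width, by applying robust estimators along a known generic chaining. Their targets are linear in the distribution. For a nonlinear estimator, the relevant chaining varies with the unknown regression function. On the other hand, they allow heavy-tailed vector observations, which we do not treat.

**Reductions between models.** Cherapanamjeri and Lee (2024) show that estimators robust to adversarial corruption are also robust to heavy tails. Lou, Bresler and Pananjady (2024) construct reductions between location models with specified noise laws. We assume neither that the estimator resists corruption nor that the noise law is known.

### 1.2 Our contributions

**A generic transfer theorem.** Let $Y\in\mathbb R^n$ have independent coordinates and mean $\theta$, with tails dominated by a known variable $W$. Let $T$ be any map from $\mathbb R^n$ to a metric space $(\mathbb A,\mathsf D)$. Theorem 3.1 constructs cleaned responses $\tilde Y$ such that

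$$
\mathbb P\{\mathsf D(T(\tilde Y),a)>14r\}\le 48\,\sup_\xi\mathbb P\{\mathsf D(T(\theta+\xi),a)>r\}. \tag{1.1}
$$

This holds simultaneously for all such laws, all targets $a$, and all radii $r$ above an arbitrarily small resolution. If $\mathbb EW^2<\infty$, the vectors $\xi$ are bounded and sub-Gaussian, with variance proxy of order $\mathbb EW^2$. Their coordinates may be dependent. Since (1.1) holds at each $\theta$, it preserves oracle inequalities, adaptation and exponential deviation bounds.

**An exact measure of the effect of tails.** For any integrable $W$, the vectors $\xi$ obey a cumulant bound given by $\Psi(\lambda)=\mathbb E\,\ell(\lambda W)$, where $\ell$ is the Huber function. Theorem 4.1 shows that $\Psi$ is sharp for every linear functional and every confidence level. In particular, a tail envelope is harmless if and only if it is square-integrable.

**Networks and general norms.** Theorem 3.2 gives a single ReLU network with exponent $\gamma^*/(2\gamma^*+1)$ for all $p\ge2$, without knowledge of $\gamma^*$ or of the design distribution. It also covers $1<p<2$. Corollary 3.2 and Proposition 4.1 show that for $p>2$, the minimax risk for $\theta$ in any norm has the order of the Rademacher average of that norm.

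The proof borrows several ideas. Mixing data with a reference law is the "blanket" device of Balle et al. (2019). Posterior sampling is stable when likelihood ratios are bounded (Dimitrakakis et al., 2014). Conditioning on a stable output moves expectations little (Jung et al., 2020), and stability gives robustness (Dwork and Lei, 2009). We also use clipping in the manner of Catoni (2012) and a selection rule of Lepski's (1991) type. The main new ingredient is the coupling in Proposition 3.1.

### 1.3 Organization

Section 2 gives the model and the cleaning map. Section 3 contains the transfer theorem and its applications, and Section 4 the lower bounds. All proofs are in the appendices.

### 1.4 Notations

The constants $c_1,c_2,c_3$ keep their values throughout, while $C$ may change from line to line. We write $a\lesssim b$ for $a\le Cb$. For vectors, $\langle u,v\rangle_n=n^{-1}\sum_iu_iv_i$ and $\|v\|_n^2=\langle v,v\rangle_n$. For functions, $\|\cdot\|_2$ is the $L_2$ norm under the law of $X$. The vector $G$ is standard Gaussian, and $\epsilon$ is a vector of independent uniform signs.

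## 2 Setup and Methodology

Fix a random variable $W\ge0$ with $0<M:=\mathbb EW<\infty$. We work conditionally on the design, so that $\theta_i=f_0(X_i)$.

**Condition 1 (Tail envelope).** The responses $Y_1,\dots,Y_n$ are independent, and $\mathbb P(|Y_i|>t)\le\mathbb P(W>t)$ for all $i$ and all $t\ge0$.

The noise may be skewed and may have a different law at each design point. If $\mathbb E|Y_i|^p\le K^p$ for some $p>1$, then Condition 1 holds with

$$
\mathbb P(W>t)=\min\{1,(K/t)^p\}. \tag{2.1}
$$

This includes the model of Fan, Gu and Zhou, in which $f_0$ and the conditional $p$-th moment of $\varepsilon$ are bounded.

**Definition 2.1 (Huber cumulant function).** Let $\ell(x)=x^2/2$ for $|x|\le1$ and $\ell(x)=|x|-1/2$ otherwise. Its derivative $\psi$ clips its argument to $[-1,1]$. Put

$$
\Psi(\lambda)=\mathbb E\,\ell(\lambda W).
$$

By convexity, $c\Psi(\lambda)\le\Psi(c\lambda)$ for $c\ge1$, and the same is true of $\ell$.

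**Definition 2.2 (Light-tailed noise).** Let $c_1=300$. The class $\Xi$ consists of the random vectors $\xi\in\mathbb R^n$ that take finitely many values and satisfy

$$
\log\mathbb Ee^{\langle\lambda,\xi\rangle}\le\sum_{i=1}^n\Psi(c_1\lambda_i)\qquad\text{for all }\lambda\in\mathbb R^n. \tag{2.2}
$$

Because $\Psi'(0)=0$ and $\Psi(\lambda)\le M|\lambda|$, these vectors are centered and satisfy $|\xi_i|\le c_1M$. If $\sigma^2=\mathbb EW^2$ is finite, then $\Psi(\lambda)\le\sigma^2\lambda^2/2$, so they are sub-Gaussian with variance proxy $(c_1\sigma)^2$.

Now fix a pseudometric space $(\mathbb A,\mathsf D)$, an arbitrary map $T:\mathbb R^n\to\mathbb A$, and a resolution $r_0>0$. The behavior of $T$ under light-tailed noise is described by

$$
\alpha(\theta,a,r)=\sup_{\xi\in\Xi}\mathbb P\{\mathsf D(T(\theta+\xi),a)>r\}.
$$

The cleaning map has two stages.

**Masking.** Define a symmetric measure $e$ by

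$$
e(\pm M)=1,\qquad e(\pm2^jM)=\mathbb P(W>2^{j-1}M)\quad(j\ge1),
$$

with $e(0)$ chosen to make the total mass $5$. Lemma A.1 shows that $e(0)\ge1$.

Given a response $y$, let $j\ge0$ be the least integer with $|y|\le2^jM$. Put $R=\operatorname{sgn}(y)2^jM$ with probability $|y|/(2^jM)$, and $R=0$ otherwise. If $e(2^jM)=0$, put $R=0$. With probability $1/6$ output $6R$. Otherwise output six times an independent draw from $e/5$.

Doing this independently for each response gives $Z\in\mathcal Z^n$, where $\mathcal Z=\{6x:e(x)>0\}$ is countable.

**Selection.** A *candidate* $\omega$ consists of

- a law satisfying Condition 1, whose mean we denote by $\theta_\omega$;
- a point $a_\omega\in\mathbb A$;
- a radius $r_\omega\in\{r_0,2r_0,4r_0,\dots\}$ with $\mathsf D(T(\theta_\omega),a_\omega)\le r_\omega$.

Write $q_\omega$ for the resulting law of $Z$, and $\alpha_\omega=\alpha(\theta_\omega,a_\omega,r_\omega)$. Proposition 3.2 below assigns each candidate a score $s_z(\omega)$. Among the candidates with $s_Z(\omega)<1/2$, choose one of least radius, $\hat\omega$, and set

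$$
\tilde Y=\theta_{\hat\omega}\in[-M,M]^n. \tag{2.3}
$$

If there is no such candidate, set $\tilde Y=0$. The final estimator is $T(\tilde Y)$, so it satisfies any constraint that the values of $T$ satisfy.

## 3 Statistical Analysis

### 3.1 A light-tailed coupling and stable scores

Call $h:\mathcal Z^n\to[0,\infty)$ *$\kappa$-stable* if $h(z')\le\kappa h(z)$ whenever $z$ and $z'$ differ in one coordinate.

**Proposition 3.1 (Coupling).** *Let $\pi$ be a strictly positive prior on a finite set $\Omega$ of candidates, and let $\pi_z$ be the posterior given $Z=z$. For each $z$, let $J_z$ be a Markov kernel on $\Omega$ that is reversible with respect to $\pi_z$. Suppose that each entry of $J_z$ is $16$-stable in $z$. Draw $\omega\sim\pi$, $Z\sim q_\omega$ and $\omega'\sim J_Z(\omega,\cdot)$, and put*

$$
U=\mathbb E[Z\mid\omega,\omega'].
$$

*Then $U-\theta_\omega$ belongs to $\Xi$ conditionally on $\omega$, and $U-\theta_{\omega'}$ belongs to $\Xi$ conditionally on $\omega'$.*

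The simplest example is $J_z(\omega,\cdot)=\pi_z$. Two candidates that the masked data confuse then share one light-tailed data set $U$. An estimator that is accurate under light tails puts $T(U)$ close to both targets, so the targets are close to each other. The vector $U$ is never observed. It appears only in the proof of the next result.

**Proposition 3.2 (Scores).** *There are numbers $s_z(\omega)\in[0,1]$, defined for all $z\in\mathcal Z^n$ and all candidates, such that*

1. *$s_z(\omega)+s_z(\omega')\ge1$ whenever $\mathsf D(a_\omega,a_{\omega'})>6\max(r_\omega,r_{\omega'})$;*
2. *$z\mapsto s_z(\omega)$ is $256$-stable;*
3. *$\mathbb E_{Z\sim q_\omega}\,s_Z(\omega)\le24\alpha_\omega$.*

### 3.2 A generic upper bound

**Theorem 3.1 (Transfer from light to heavy tails).** *Fix $W$, $(\mathbb A,\mathsf D)$, $T$ and $r_0$. Let $Y$ satisfy Condition 1, with $\theta=\mathbb EY$. Suppose that an adversary who sees $Y$ replaces at most $k\ge0$ of its coordinates before cleaning. Then for every $a\in\mathbb A$ and every $r\ge r_0$,*

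$$
\mathbb P\{\mathsf D(T(\tilde Y),a)>14r\}\le48\cdot256^k\,\alpha(\theta,a,r). \tag{3.1}
$$

*The cleaning map does not depend on the law of $Y$, nor on $a$, $r$ or $k$.*

No function class appears in the statement, and $T$ need not be continuous or defined by optimization. The metric may be a supremum norm, a Hausdorff distance between level sets, or the discrete metric on sets of selected variables.

**Remark 3.1.** The hypothesis on $T$ concerns noise vectors whose coordinates may be dependent. It is met by any guarantee whose proof uses the noise only through exponential bounds on linear forms, as union bounds and chaining do. Guarantees that use independence further, such as those for chi-square tests, do not transfer automatically.

**Remark 3.2.** The scores solve a system of linear inequalities that depends on $T$, $\mathsf D$ and $W$. We prove that this system is feasible. We do not give an efficient algorithm for solving it.

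### 3.3 Convergence analysis for deep ReLU networks

Let $(X_i,Y_i)$ be i.i.d., with $X_i\in[0,1]^d$, $n\ge3$ and $\|f_0\|_\infty\le M$. Assume that Condition 1 holds given the design. Define

$$
\rho(x)=\inf_{s>0}\frac{x+\Psi(s)}s .
$$

For the envelope (2.1) and $0<x\le1$, we have, with constants depending on $p$,

$$
\rho(x)\lesssim K\cdot
\begin{cases}
\sqrt x,&p>2,\\
\sqrt{x\log(e/x)},&p=2,\\
x^{1-1/p},&1<p<2.
\end{cases} \tag{3.2}
$$

For $m=(\bar L,\bar N)\in\{3,\dots,n\}^2$, let $\mathcal F_m$ be the class of fully connected ReLU networks of depth $\bar L$ and width $\bar N$, with output clipped to $[-M,M]$. Put

$$
V_m=n^{-1}(\bar N\bar L)^2\log(\bar N\bar L)\log n,\qquad\delta_m=\rho(c_2V_m),
$$

where $c_2\ge1$ is a sufficiently large constant depending on $d$. Let $[f]$ be the vector $(f(X_i))_{i\le n}$ rounded down to multiples of $M/n$. The base estimator is penalized least squares:

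$$
(\hat m,\hat f)\in\operatorname*{argmin}_{m,\ f\in\mathcal F_m}\ \|y-[f]\|_n^2+16c_1^2\delta_m^2. \tag{3.3}
$$

Ties in $(\hat m,[\hat f])$ are broken by a fixed rule. We clean the responses for the map $T(y)=([\hat f],\delta_{\hat m})$ and the metric $\|v-v'\|_n+|b-b'|$ on pairs $(v,b)$.

**Theorem 3.2 (Adaptive oracle inequality).** *Let $\hat f$ be the network (3.3) fitted to $\tilde Y$, after at most $k$ responses have been corrupted. For every $t>0$, with probability at least $1-51e^{-t}$,*

$$
\|\hat f-f_0\|_2\le C\min_m\Big\{\inf_{f\in\mathcal F_m}\|f-f_0\|_\infty+\rho(V_m)\Big\}+C\rho\Big(\frac{t+k}n\Big), \tag{3.4}
$$

*where $C$ depends only on $d$.*

Let $\mathcal H(d,l,\mathcal P)$ be the hierarchical composition model. Its members are $l$-fold compositions of $s$-variate functions of bounded $\beta$-Hölder norm, where $(\beta,s)$ ranges over a finite set $\mathcal P\subset[1,\infty)\times\mathbb N$. Put $\gamma^*=\min_{\mathcal P}\beta/s$.

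Fan, Gu and Zhou (2024, Section 3.3) prove that for $L,N\ge3$, networks of depth $O(L\log L)$ and width $O(N\log N)$ approximate this class uniformly within $O((NL)^{-2\gamma^*})$. Take $L=3$, so that $V_m\lesssim N^2\log^4n/n$, and optimize over $N$. For $f_0\in\mathcal H(d,l,\mathcal P)$, the minimum in (3.4) is then at most a constant times

$$
\Big(\frac{\log^4n}n\Big)^{\frac{\gamma^*}{2\gamma^*+1}}\ \ (p>2),\qquad
\Big(\frac{\log^5n}n\Big)^{\frac{\gamma^*}{2\gamma^*+1}}\ \ (p=2),\qquad
\Big(\frac{\log^4n}n\Big)^{\frac{\gamma^*\nu^\dagger}{\gamma^*+\nu^\dagger}}\ \ (1<p<2).
$$

For $p\ge2$ this is the Gaussian minimax exponent, which answers their open question.

### 3.4 Gaussian and Rademacher rates under a square-integrable envelope

Assume that $\sigma^2=\mathbb EW^2<\infty$ and $k=0$. For the envelope (2.1) with $p>2$, we have $\sigma^2=K^2p/(p-2)$. It is often enough to analyze $T$ under independent Gaussian noise.

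**Corollary 3.1.** *There is a universal constant $c_3$ with the following property. Let $r\ge r_0$ and $t\ge2$. Suppose that $\mathsf D(T(\theta+v),a)\le r$ for all $v$ in a closed symmetric convex set $\mathcal K$ with $\mathbb P(c_3\sigma G\notin\mathcal K)\le e^{-t}$. Then*

$$
\mathbb P\{\mathsf D(T(\tilde Y),a)>14r\}\le96e^{-t}.
$$

The set $\mathcal K$ may depend on $\theta$, $a$ and $t$, and it need not be known. The usual good events for thresholding, the Lasso and Lepski's method are intersections of symmetric slabs, so they have this form.

**Corollary 3.2.** *For every seminorm $\|\cdot\|$ on $\mathbb R^n$ there is a cleaning map such that, under Condition 1,*

$$
\mathbb E\|\tilde Y-\theta\|\le C\sigma\,\mathbb E\|\epsilon\|,
$$

*where $C$ is universal.*

With $\|v\|=\sup_g|\sum_ig(X_i)v_i|$, this bounds the multiplier process of any function class, after cleaning, by its Rademacher average. For the raw responses the ratio of the two can be of order $n^{1/p}$.

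## 4 Lower Bound under Heavy-tailed Noise

### 4.1 Main results on lower bound

For $v\ne0$ and $t>0$, put

$$
\mathcal R(v,t)=\inf_{s>0}\frac{t+\sum_i\Psi(sv_i)}s .
$$

Chernoff's bound and (2.2) give

$$
\mathbb P\{\langle v,\xi\rangle>c_1\mathcal R(v,t)\}\le e^{-t}\qquad(\xi\in\Xi). \tag{4.1}
$$

By Theorem 3.1, one estimator of $\langle v,\theta\rangle$ therefore has error at most $14c_1\mathcal R(v,t)$ with probability $1-96e^{-t}$, for all $t\ge1$. This order cannot be improved.

**Theorem 4.1 (Sharpness of $\Psi$).** *For every $W$, $v\ne0$, $t>0$ and every estimator $\hat\mu$, there is a law satisfying Condition 1 under which*

$$
\mathbb P\{|\hat\mu-\langle v,\theta\rangle|\ge\mathcal R(v,t)/4\}\ge e^{-2t}/4.
$$

*If $\mathbb EW^2=\infty$, then even a constant regression function cannot be estimated at the rate $n^{-1/2}$ uniformly under Condition 1.*

Corollary 3.2 is also sharp, for each seminorm separately.

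**Proposition 4.1.** *For every seminorm and every estimator $\hat\theta$, there are independent responses with $|Y_i|\le K$ under which $\mathbb E\|\hat\theta-\theta\|\ge(K/4)\,\mathbb E\|\epsilon\|$.*

Hence for $p>2$ the minimax risk under $\mathbb E|Y_i|^p\le K^p$ is of order $K\,\mathbb E\|\epsilon\|$, with constants depending only on $p$.

### 4.2 The resulting picture for networks

The table lists exponents $b$ for which the $L_2$ error over $\mathcal H(d,l,\mathcal P)$ is at most $n^{-b}$, up to logarithms.

| Estimator | Moments | Exponent | Source |
|---|---|---|---|
| Least squares | $p\ge2$ | $\gamma^*\nu^\dagger/(2\gamma^*+\nu^\dagger)$ | Fan, Gu and Zhou |
| Adaptive Huber | $p\ge2$ | $\gamma^*\nu^*/(2\gamma^*+\nu^*)$ | Fan, Gu and Zhou |
| (3.3) on cleaned responses | $p\ge2$ | $\gamma^*/(2\gamma^*+1)$ | Theorem 3.2 |
| (3.3) on cleaned responses | $1<p<2$ | $\gamma^*\nu^\dagger/(\gamma^*+\nu^\dagger)$ | Theorem 3.2 |

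The lower bounds of Fan, Gu and Zhou concern criteria that clip every residual at one level. In our analysis, each linear form $\langle\lambda,\xi\rangle$ is controlled by clipping at its own levels $1/|\lambda_i|$. This clipping occurs only in the proof of Lemma A.2, so the estimator never has to choose among the levels.

## 5 Conclusion

Under a square-integrable tail envelope, every metric guarantee that holds for sub-Gaussian noise vectors can be attained with heavy-tailed responses, up to universal constants. For heavier tails, the same holds with the cumulant function $\Psi$.

Three questions remain. The first is whether (3.1) holds when $T$ is required to work only for independent noise. The second concerns a bare second-moment bound: the envelope (2.1) then has infinite variance, and we do not know whether the resulting logarithm can be removed in every metric. The third is for which estimators the cleaning can be done efficiently.

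## References

- Audibert, J.-Y. and Catoni, O. (2011). Robust linear least squares regression. *Ann. Statist.* 39.
- Balle, B., Bell, J., Gascón, A. and Nissim, K. (2019). The privacy blanket of the shuffle model. *CRYPTO*.
- Barron, A., Birgé, L. and Massart, P. (1999). Risk bounds for model selection via penalization. *Probab. Theory Related Fields* 113.
- Bartl, D. and Mendelson, S. (2025). Uniform mean estimation via generic chaining. arXiv:2502.15116.
- Bartlett, P., Harvey, N., Liaw, C. and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *J. Mach. Learn. Res.* 20.
- Bednorz, W. and Latała, R. (2014). On the boundedness of Bernoulli processes. *Ann. of Math.* 180.
- Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 42.
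- Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* 48.
- Chao, M. T. (1982). A general purpose unequal probability sampling plan. *Biometrika* 69.
- Cherapanamjeri, Y. and Lee, D. (2024). Heavy-tailed contamination is easier than adversarial contamination. arXiv:2411.15306.
- Dimitrakakis, C., Nelson, B., Mitrokotsa, A. and Rubinstein, B. (2014). Robust and private Bayesian inference. *ALT*.
- Ding, Y., Li, R. and Xue, L. (2025). New empirical process tools and their applications to robust deep ReLU networks and phase transitions for nonparametric regression. arXiv:2511.15841.
- Dwork, C. and Lei, J. (2009). Differential privacy and robust statistics. *STOC*.
- Fan, J., Gu, Y. and Zhou, W.-X. (2024). How do noise tails impact on deep ReLU networks? *Ann. Statist.* 52. arXiv:2203.10418.
- Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.
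- Han, Q. and Wellner, J. A. (2019). Convergence rates of least squares regression estimators with heavy-tailed errors. *Ann. Statist.* 47.
- Jung, C., Ligett, K., Neel, S., Roth, A., Sharifi-Malvajerdi, S. and Shenfeld, M. (2020). A new analysis of differential privacy's generalization guarantees. *ITCS*.
- Kohler, M. and Langer, S. (2021). On the rate of convergence of fully connected deep neural network regression estimates. *Ann. Statist.* 49.
- Kuchibhotla, A. K. and Patra, R. K. (2022). On least squares estimation under heteroscedastic and heavy-tailed errors. *Ann. Statist.* 50.
- Lepski, O. V. (1991). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35.
- Li, Y. and Neykov, M. (2026). Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744.
- Lou, M., Bresler, G. and Pananjady, A. (2024). Computationally efficient reductions between some statistical models. arXiv:2402.07717.
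- Lugosi, G. and Mendelson, S. (2020). Risk minimization by median-of-means tournaments. *J. Eur. Math. Soc.* 22.
- Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.* 48.
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

## A Proofs for Section 3

### A.1 Proof of Proposition 3.1

**Lemma A.1.** *We have $e(0)\ge1$. If a scalar response $Y$ obeys the envelope, then its masked version $Z$ satisfies*

$$
\mathbb EZ=\mathbb EY,\qquad \frac{e(x)}6\le\mathbb P(Z=6x)\le\frac{e(x)}3,\qquad \mathbb E\,\ell(\lambda Z)\le\frac53\Psi(12\lambda).
$$

*Proof.* Since $j\le2^{j-1}$, at most $W/M$ integers $j\ge1$ satisfy $2^{j-1}M<W$. The mass of $e$ away from zero is therefore at most $2+2=4$, which gives $e(0)\ge1$.

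For $j\ge1$, the event $R=\pm2^jM$ requires $|Y|>2^{j-1}M$. Hence $\mathbb P(R=x)\le e(x)$ for every $x$. As $\mathbb P(Z=6x)=\{\mathbb P(R=x)+e(x)\}/6$, the two-sided bound follows.

Next, using $\ell(x/2)\le\ell(x)/2$ and Jensen's inequality,

$$
\mathbb E\,\ell(\lambda Z)\le\frac23\Big\{\ell(6\lambda M)+\mathbb E\sum_{j\ge1:\,2^{j-1}M<W}\ell(6\lambda2^jM)\Big\}
\le\frac23\Big\{\frac12\Psi(12\lambda)+2\Psi(12\lambda)\Big\}.
$$

In particular $Z$ is integrable. Finally, $\mathbb EZ=\mathbb ER=\mathbb EY$, because $e$ is symmetric and the rounding is unbiased. ∎

**Lemma A.2.** *Let $Z_1,\dots,Z_n$ be independent, integrable and $\mathcal Z$-valued. Let $H$ take finitely many values, and suppose that $z\mapsto\mathbb P(H=h\mid Z=z)$ is $16$-stable for each $h$. Then $\xi=\mathbb E[Z|H]-\mathbb EZ$ satisfies*

$$
\log\mathbb Ee^{\langle\lambda,\xi\rangle}\le15\sum_i\mathbb E\,\ell(\lambda_iZ_i).
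$$

*Proof.* Independence and stability give $\mathbb P(H=h\mid Z_i)\le16\,\mathbb P(H=h)$. By Bayes' formula, the law of $Z_i$ given $H=h$ has a density with values in $[0,16]$ relative to the law of $Z_i$.

Put $A_i=\psi(\lambda_iZ_i)$ and $B_i=\lambda_iZ_i-A_i$, so that $\ell(\lambda_iZ_i)=A_i^2/2+|B_i|$. The density bound yields $|\mathbb E[B_i|H]-\mathbb EB_i|\le15\,\mathbb E|B_i|$. Therefore

$$
\langle\lambda,\xi\rangle\le\mathbb E\Big[\sum_i(A_i-\mathbb EA_i)\,\Big|\,H\Big]+15\sum_i\mathbb E|B_i|.
$$

Conditional Jensen's inequality and independence now give

$$
\log\mathbb Ee^{\langle\lambda,\xi\rangle}\le\sum_i\big\{\log\mathbb Ee^{A_i-\mathbb EA_i}+15\,\mathbb E|B_i|\big\}.
$$

Since $e^x\le1+x+x^2$ on $[-1,1]$, we have $\log\mathbb Ee^{A_i-\mathbb EA_i}\le\mathbb EA_i^2$. It remains to note that $A_i^2+15|B_i|\le15\,\ell(\lambda_iZ_i)$. ∎

*Proof of Proposition 3.1.* Condition on $\omega$ and apply Lemma A.2 with $H=\omega'$. By Lemma A.1, the resulting vector is $\xi=U-\theta_\omega$, and its cumulant function is at most

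$$
25\sum_i\Psi(12\lambda_i)\le\sum_i\Psi(300\lambda_i).
$$

This proves the first claim. By reversibility, $(\omega,\omega',Z)$ and $(\omega',\omega,Z)$ have the same law. So $U$ is a symmetric function of the pair, and the second claim follows from the first. ∎

### A.2 Proof of Proposition 3.2

Say that two candidates *conflict*, written $\omega\perp\omega'$, if $\mathsf D(a_\omega,a_{\omega'})>r_\omega+r_{\omega'}$. No candidate conflicts with itself.

In Steps 1 to 4 we fix a finite set $\Omega$ of candidates and a strictly positive prior $\pi$ on it. Partition $\Omega$ into classes $\Omega_1,\dots,\Omega_m$ of equal radius, in increasing order of radius. The radius at least doubles from one class to the next. Let $F_j=\pi_z(\Omega_1\cup\dots\cup\Omega_j)$ and $F_0=0$, with the dependence on $z$ suppressed.

**Step 1. Posterior ratios are stable.** Change one coordinate of $z$ to obtain $z'$. By Lemma A.1, there is a number $c>0$, independent of $\omega$, such that $\pi_{z'}(\omega)/\pi_z(\omega)\in[c/2,2c]$. Consequently, the ratio of any two nonzero linear forms in $\pi_z$ with nonnegative coefficients is $4$-stable.

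**Step 2. Conflicts are rare.** For $\omega\in\Omega_i$ and $\omega'\in\Omega_j$ with $i\le j$, define

$$
g(\omega,\omega')=g(\omega',\omega)=
\begin{cases}
1/F_j,&i=j,\\
F_i/(F_{j-1}F_j),&i<j.
\end{cases}
$$

For $\omega\in\Omega_j$,

$$
\sum_{\omega'}\pi_z(\omega')g(\omega,\omega')\le1+F_j\sum_{l>j}\Big(\frac1{F_{l-1}}-\frac1{F_l}\Big)\le2.
$$

Set $J_z(\omega,\omega')=\pi_z(\omega')g(\omega,\omega')/4$ for $\omega'\ne\omega$, and put the remaining mass on the diagonal. This kernel is reversible with respect to $\pi_z$. Each off-diagonal entry is a product of at most two ratios from Step 1, so it is $16$-stable. The diagonal entries lie in $[1/2,1]$, so they are $2$-stable.

Now apply Proposition 3.1. If $\omega\perp\omega'$, then $\mathsf D(T(U),a_\omega)>r_\omega$ or $\mathsf D(T(U),a_{\omega'})>r_{\omega'}$. Both $\omega$ and $\omega'$ have law $\pi$, so

$$
\mathbb P(\omega\perp\omega')\le2\sum_\omega\pi(\omega)\alpha_\omega. \tag{A.1}
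$$

**Step 3. Construction of the scores.** Fix $z$. Give $\omega\in\Omega_j$ the weight $w(\omega)=\pi_z(\omega)(F_j+F_{j-1})$. The class $\Omega_j$ then has total weight $F_j^2-F_{j-1}^2$.

Build a random sequence $\eta_1,\dots,\eta_m$ by weighted reservoir sampling (Chao, 1982). At step $j$, independently of the past, move to $\omega\in\Omega_j$ with probability $w(\omega)/F_j^2$. With the remaining probability $F_{j-1}^2/F_j^2$, keep $\eta_j=\eta_{j-1}$. Write $\mathbb P_z$ for the law of this sequence. By induction,

$$
\mathbb P_z(\eta_j=\omega)=w(\omega)/F_j^2\qquad(\omega\in\Omega_1\cup\dots\cup\Omega_j).
$$

For $\omega\in\Omega_j$, define

$$
S_z(\omega)=\mathbb P_z(\eta_j\perp\omega)+\sum_{l>j}b_l,
$$

where

$$
b_l=\mathbb P_z(\eta_{l-1}\perp\eta_l)
=\sum_{i<l}\ \sum_{\substack{\eta\in\Omega_i,\ \eta'\in\Omega_l\\ \eta\perp\eta'}}\frac{w(\eta)w(\eta')}{F_{l-1}^2F_l^2}.
$$

The function $S_z(\omega)$ is a sum of products of at most four ratios from Step 1. It is therefore $256$-stable.

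Suppose that $\omega\in\Omega_i$ and $\omega'\in\Omega_j$ with $i\le j$, and that $S_z(\omega)+S_z(\omega')<1$. By the union bound, there is a realization in which no two consecutive members of

$$
\omega,\ \eta_i,\ \eta_{i+1},\ \dots,\ \eta_j,\ \omega'
$$

conflict. Delete repetitions among the $\eta$'s. Those that remain lie in distinct classes of index at most $j$, so their radii sum to at most $2r_{\omega'}$. The triangle inequality gives

$$
\mathsf D(a_\omega,a_{\omega'})\le r_\omega+4r_{\omega'}+r_{\omega'}\le6r_{\omega'}.
$$

Thus $\min(S,1)$ has properties 1 and 2 on $\Omega$.

**Step 4. The average score is small.** We have

$$
\sum_\omega\pi_z(\omega)S_z(\omega)=\sum_j\sum_{\omega\in\Omega_j}\pi_z(\omega)\,\mathbb P_z(\eta_j\perp\omega)+\sum_{l\ge2}F_{l-1}b_l.
$$

Use $w(\omega)\le2\p_z(\omega)F_j$ for $\omega\in\Omega_j$, where $\p_z=\pi_z$, and count multiples of $\pi_z(\omega)\pi_z(\omega')g(\omega,\omega')$.

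- An ordered conflicting pair within one class contributes at most two multiples.
- An unordered conflicting pair from different classes contributes at most two multiples to the first sum and four to the second. This makes three for each ordering.

Hence

$$
\sum_\omega\pi_z(\omega)S_z(\omega)\le3\sum_{\omega\perp\omega'}\pi_z(\omega)\pi_z(\omega')g(\omega,\omega')=12\,\mathbb P(\omega\perp\omega'\mid Z=z).
$$

Averaging over $Z$ and using (A.1), we obtain

$$
\sum_\omega\pi(\omega)\big\{\mathbb E_{Z\sim q_\omega}\min(S_Z(\omega),1)-24\alpha_\omega\big\}\le0. \tag{A.2}
$$

**Step 5. Removing the prior.** The arrays in $[0,1]^{\mathcal Z^n\times\Omega}$ with properties 1 and 2 form a compact convex set in the product topology. The map

$$
s\mapsto\big(\mathbb E_{Z\sim q_\omega}s_Z(\omega)-24\alpha_\omega\big)_{\omega\in\Omega}
$$

is affine. It is continuous because the series defining it converge uniformly. If its image missed the nonpositive orthant, strict separation would give a probability vector having positive inner product with every point of the image. By compactness, this vector could be perturbed to have strictly positive entries. That contradicts (A.2). So properties 1 to 3 can be met on every finite $\Omega$.

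Extend such an array by the value $1$ to all other candidates. The extension has properties 1 and 2 everywhere, and property 3 on $\Omega$. Every constraint is closed in the product topology. Tychonoff's theorem and the finite intersection property now give an array satisfying all of them. ∎

### A.3 Proof of Theorem 3.1

Choose $r'\in[r,2r)$ of the form $2^jr_0$. Since $0\in\Xi$, the bound is trivial unless $\mathsf D(T(\theta),a)\le r$. We may therefore assume that the law of $Y$, the point $a$ and the radius $r'$ form a candidate $\omega$. Note that $\alpha_\omega\le\alpha(\theta,a,r)$.

Mask the original and the corrupted responses with the same random seed in each coordinate. The resulting vectors $Z$ and $Z'$ differ in at most $k$ coordinates. By properties 2 and 3 and Markov's inequality,

$$
\mathbb P\{s_{Z'}(\omega)\ge1/2\}\le2\cdot256^k\,\mathbb Es_Z(\omega)\le48\cdot256^k\alpha_\omega.
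$$

Outside this event, the selected candidate $\hat\omega$ exists, has $r_{\hat\omega}\le r'$, and satisfies $s_{Z'}(\hat\omega)+s_{Z'}(\omega)<1$. Property 1 then gives

$$
\mathsf D(T(\tilde Y),a)\le\mathsf D(T(\theta_{\hat\omega}),a_{\hat\omega})+\mathsf D(a_{\hat\omega},a)\le7r'<14r. \qquad∎
$$

### A.4 Proof of Theorem 3.2

**Step 1. Properties of $\rho$.** The function $\rho$ is nonnegative, nondecreasing and concave, hence subadditive. Since $\Psi(s)\ge\ell(sM)$,

$$
\rho(x)\ge M\min(\sqrt{2x},1). \tag{A.3}
$$

The function $b\mapsto\Psi(\sqrt b)$ is concave, so $\sum_i\Psi(sv_i/\|v\|_n)\le n\Psi(s)$. Chernoff's bound therefore gives, for $\xi\in\Xi$,

$$
\mathbb P\{\langle v,\xi\rangle_n>c_1\|v\|_n\rho(x)\}\le e^{-nx}. \tag{A.4}
$$

To check (3.2), write $\Psi(s)=\int_0^\infty\min(u,1)\,\mathbb P(sW>u)\,du$. For $Ks\le1$, this is at most a constant times $(Ks)^2$, $(Ks)^2\log(e/Ks)$ and $(Ks)^p$ in the three cases. Take $Ks$ equal to $\sqrt x$, $\sqrt{x/\log(e/x)}$ and $x^{1/p}$, respectively.

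**Step 2. The base estimator under light-tailed noise.** This is the standard penalization argument (Barron, Birgé and Massart, 1999).

The pseudo-dimension of $\mathcal F_m$ is at most $C(\bar N\bar L)^2\log(\bar N\bar L)$ (Bartlett et al., 2019). By Sauer's lemma, the set $\mathcal V_m=\{[f]:f\in\mathcal F_m\}$ has at most $e^{CnV_m}$ elements. Choose $c_2$ so that $\sum_m|\mathcal V_m|e^{-c_2nV_m}\le1$.

Fix $m^*$ and $f^*\in\mathcal F_{m^*}$. Put $v^*=[f^*]$ and $u=t+6k$. By (A.4) and a union bound, with probability at least $1-e^{-u}$, all $m$ and all $v\in\mathcal V_m$ satisfy

$$
\begin{aligned}
2\langle\xi,v-v^*\rangle_n&\le2c_1\|v-v^*\|_n\{\delta_m+\rho(u/n)\}\\
&\le\tfrac12\|v-\theta\|_n^2+\tfrac12\|v^*-\theta\|_n^2+8c_1^2\{\delta_m^2+\rho(u/n)^2\}.
\end{aligned}
$$

Insert this into the inequality that expresses the optimality of (3.3) at $y=\theta+\xi$. We obtain

$$
\tfrac12\|[\hat f]-\theta\|_n^2+8c_1^2\delta_{\hat m}^2\le\tfrac32\|v^*-\theta\|_n^2+16c_1^2\delta_{m^*}^2+8c_1^2\rho(u/n)^2.
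$$

By (A.3), the rounding error $M/n$ is at most $\delta_{m^*}$. Thus $\alpha(\theta,(\theta,0),r)\le e^{-u}$ for

$$
r=C\{\|f^*-f_0\|_\infty+\delta_{m^*}+\rho(u/n)\}.
$$

**Step 3. Transfer.** Take $r_0=M/n$. The map $T$ depends on the design only through the family $(\mathcal V_m)$, which has finitely many possible values. The cleaning map can therefore be chosen measurably in the design. Since $256<e^6$, Theorem 3.1 shows that with probability at least $1-48e^{-t}$, the fit to $\tilde Y$ satisfies

$$
\|[\hat f]-\theta\|_n+\delta_{\hat m}\le14r. \tag{A.5}
$$

**Step 4. The population norm.** Theorem 11.2 of Györfi et al. (2002) states that for a class $\mathcal G$ of functions bounded by $B$,

$$
\mathbb P\{\exists g\in\mathcal G:\ \|g\|_2>2\|g\|_n+\zeta\}\le3\,\mathbb E\mathcal N_2(\sqrt2\zeta/24,\mathcal G,X_1^{2n})\,e^{-n\zeta^2/(288B^2)},
$$

where $\mathcal N_2$ is the empirical $L_2$ covering number on $2n$ sample points. Apply this to each class $\mathcal F_m-f_0$, with $B=2M$ and $\zeta=CM\sqrt{V_m+t/n}$. The covering numbers are bounded by Sauer's lemma, as in Step 2.

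Now take a union bound over $m$, and use (A.3) together with $\|f-f_0\|_2\le2M$. With probability at least $1-3e^{-t}$,

$$
\|f-f_0\|_2\le2\|f-f_0\|_n+C\{\delta_m+\rho(t/n)\}\qquad\text{for all }m\text{ and all }f\in\mathcal F_m.
$$

Combine this with (A.5), use $\rho(cx)\le c\rho(x)$ for $c\ge1$, and optimize over $(m^*,f^*)$. This gives (3.4). ∎

### A.5 Proofs of Corollaries 3.1 and 3.2

For a bounded set $S\subset\mathbb R^n$, put $\Gamma(S)=\mathbb E\sup_{v\in S}|\langle v,G\rangle|$ and $\operatorname{rad}(S)=\sup_{v\in S}|v|$, where $|\cdot|$ is the Euclidean norm. We use two known results.

- **Talagrand's comparison inequality** (Vershynin, 2018, Section 8.6). If $\xi$ is sub-Gaussian with variance proxy $s^2$, then $\sup_{v\in S}|\langle v,\xi\rangle|\le Cs\{\Gamma(S)+\sqrt t\operatorname{rad}(S)\}$ with probability at least $1-2e^{-t}$.
- **The theorem of Bednorz and Latała (2014).** There are sets $S_1,S_2$ with $S\subset S_1+S_2$ and $\sup_{v\in S_1}\sum_i|v_i|+\mathbb E\sup_{v\in S_2}\langle v,G\rangle\le C\,\mathbb E\sup_{v\in S}\langle v,\epsilon\rangle$.

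*Proof of Corollary 3.1.* Let $S$ be the polar of $\mathcal K/(c_3\sigma)$. Each $v\in S$ satisfies $\mathbb P(|\langle v,G\rangle|>1)\le e^{-t}$, so $\operatorname{rad}(S)\lesssim t^{-1/2}$. The median of $\sup_{v\in S}|\langle v,G\rangle|$ is at most one, so Gaussian concentration gives $\Gamma(S)\lesssim1$.

Take $c_3$ large enough. The comparison inequality then gives $\mathbb P(\xi\notin\mathcal K)\le2e^{-t}$ for all $\xi\in\Xi$. Apply Theorem 3.1. ∎

*Proof of Corollary 3.2.* Write $\|x\|=\sup_{v\in S}\langle v,x\rangle$, where $S$ is symmetric and contains $0$. Put $b=\mathbb E\|\epsilon\|$, which we may assume to be positive. Take $S_1$ and $S_2$ as above.

Since $0\in S$, the set $S_2$ contains a point of norm at most $Cb$. It follows that $\operatorname{rad}(S_2)\lesssim\Gamma(S_2)\lesssim b$. On $S_1$ use the bound $|\xi_i|\le c_1M\le c_1\sigma$, and on $S_2$ use the comparison inequality. This yields

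$$
\mathbb P\{\|\xi\|>C\sigma b\sqrt t\}\le2e^{-t}\qquad(t\ge1,\ \xi\in\Xi).
$$

Apply Theorem 3.1 with $T$ the identity and $r_0=\sigma b$, and integrate the tail. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 4.1

Choose $s>0$ with $\sum_i\Psi(sv_i)=t$. Then $\mathcal R(v,t)\le2t/s$.

Let $W_1,\dots,W_n$ be independent copies of $W$, and put $h_i=\psi(sv_iW_i)/2$. Under $P_\pm$, let $Y_i=W_i$ with conditional probability $(1\pm h_i)/2$, and $Y_i=-W_i$ otherwise. Both laws satisfy Condition 1.

Under $P_\pm$ the target $\langle v,\theta\rangle$ equals $\pm\mu$. Since $x\psi(x)\ge\ell(x)$,

$$
\mu=\frac1{2s}\sum_i\mathbb E[sv_iW\psi(sv_iW)]\ge\frac t{2s}\ge\frac{\mathcal R(v,t)}4.
$$

Since $|h_i|\le1/2$ and $\psi^2\le2\ell$,

$$
\mathrm{KL}(P_+\|P_-)=\sum_i\mathbb E\Big[h_i\log\frac{1+h_i}{1-h_i}\Big]\le4\sum_i\mathbb Eh_i^2\le2t.
$$

Every test between two laws errs with probability at least $e^{-\mathrm{KL}}/4$ under one of them (Tsybakov, 2009, Theorem 2.2). Applying this to the sign of $\hat\mu$ proves the first claim.

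For the second claim, take $v=(1,\dots,1)$ and $t=1$. The two regression functions are then constants $\pm\mu/n$, with $\mu\ge1/(2s_n)$ and $n\Psi(s_n)=1$. As $n\to\infty$ we have $s_n\to0$. Hence

$$
\frac{\mu^2}n\ge\frac{\Psi(s_n)}{4s_n^2}\longrightarrow\frac{\mathbb EW^2}8=\infty. \qquad∎
$$

### B.2 Proof of Proposition 4.1

Use the prior $\theta=K\epsilon/2$. Let $Y_i=K\epsilon_iB_i$, where the $B_i$ are independent Bernoulli variables with mean $1/2$. Then $\mathbb E[Y|\theta]=\theta$ and $|Y_i|\le K$.

Given $Y$, the signs $\epsilon_i$ with $B_i=0$ remain independent and uniform. A symmetric random vector $V$ satisfies $\mathbb E\|c-V\|\ge\mathbb E\|V\|$ for every $c$. The Bayes risk is therefore at least

$$
\frac K2\,\mathbb E\big\|\big((1-B_i)\epsilon_i\big)_{i\le n}\big\|\ge\frac K4\,\mathbb E\|\epsilon\|,
$$

where the last step is Jensen's inequality in $B$. ∎
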